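# On the Condition Number Threshold for Controllability of Matrix-weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a consensus network is controllable for every choice of its $d\times d$ weight matrices. The network is connected and undirected, may have antagonistic edges, and gives each leader its own full input. For definite weights with condition numbers below $\kappa$, we identify exactly the subspace of states that are reachable under all weights. It is the whole state space if and only if $\kappa$ is at most a threshold, which is given by a problem of labeling followers with unit vectors. For $d\ge2$, the threshold is infinite exactly when the leaders form a zero forcing set, and we also solve the problem for semi-definite weights of prescribed ranks, with no bound on conditioning. For unsigned networks with $d\ge2$, we find the largest finite threshold, in terms of spherical codes, for a given number of leaders, for a given maximum degree, and for planar graphs. The criterion is fixed-parameter tractable in the number of leaders, and coNP-hard for every fixed $d$ and finite $\kappa>1$. In one family of $n$-node networks with $d\ge2$, three leaders suffice for $\kappa\le3$, while at least $n/3$ are needed for $\kappa>3$.

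## I. Introduction

A multi-agent network is controllable when its leaders can steer all agents to arbitrary states. The dependence of this property on the interaction graph has been studied since [1], [2], and node partitions give both lower and upper bounds on the controllable subspace [3]. Edge weights are seldom known exactly, so one would like controllability to hold for all admissible weights. This is strong structural controllability [4]. When the diagonal of the system matrix is free and the edge weights have arbitrary signs, it is equivalent to the leaders forming a zero forcing set [5], [6], and the states reachable under all weights are also described by zero forcing [7].

In a consensus network, the signs are fixed and the diagonal is determined by the edge weights. Zero forcing is then sufficient but not necessary. Lower bounds based on distances and on zero forcing are compared in [8]. For prescribed sign patterns, algebraic conditions are given in [9], [10], and sufficient graph conditions in [11], [12]; those of [11] build on signed zero forcing [13]. To our knowledge, no exact graph condition for general consensus networks has been published, even for scalar weights.

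Matrix weights model coupling between the coordinates of neighboring agents [14], [15]. Pan, Shao, Mesbahi, Xi and Li [16] asked how the definiteness of these matrices affects controllability. They obtained a lower bound from positive definite paths in trees, an exact criterion for a path controlled from one end, and an upper bound from almost equitable partitions. They left weights of both signs for future work. Partition bounds have since been extended to signed networks [17] and to the strong structural setting [18], and generic weights are treated in [19]. These results do not characterize the networks that are controllable for all definite weights.

This paper gives that characterization for connected undirected signed networks in which each leader has its own full input. We allow every definite weight whose condition number is below $\kappa$, with no restriction on the relative sizes of different edges. We prove a lower and an upper bound on the subspace that is reachable under all such weights, and the two bounds coincide (Theorem 10). This yields an exact threshold $\kappa^*$ for controllability. Its two extreme cases are an exact criterion for scalar weights, and the statement that zero forcing is necessary when $d\ge2$ and the conditioning is unrestricted. For $d\ge2$ and unrestricted conditioning, we also settle the case of prescribed ranks (Theorem 14).

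The main step is a construction. An uncontrollable mode must satisfy a local balance condition at the nodes where it vanishes. We show that this local condition alone produces symmetric weights, within the same bound on the condition number, for which the eigenvalue equation holds at every node.

The paper is organized as follows. Notation is collected in §II and the problem is stated in §III. The lower and upper bounds are proved in §IV and §V. Semi-definite weights are treated in §VI, and the computation and size of the threshold in §VII. Examples and conclusions follow in §VIII and §IX.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$, so that $\mathbb S^0=\{\pm1\}$. The convex hull of a set is denoted by $\mathbf{conv}$ and the image of a matrix by $\mathbf{img}$. For a symmetric matrix, $M\succ0$ and $M\succeq0$ mean positive definite and positive semi-definite. If $M\succ0$, then $\mathbf{cond}(M)$ is the ratio of its largest to its smallest eigenvalue.

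Throughout, $\kappa\in(1,\infty]$ and
$$
s=\frac{\kappa-1}{\kappa+1}\in(0,1],
$$
with $s=1$ when $\kappa=\infty$.

**Definition 1.** A vector $f\in\mathbb R^d$ is *aligned* with $y\in\mathbb R^d$ if $\|f-cy\|<sc\|y\|$ for some $c>0$.

The aligned pairs $(f,y)$ form an open set that is invariant under $(f,y)\mapsto(-f,-y)$. Alignment implies $f^\top y>0$, and every positive multiple of a nonzero $y$ is aligned with $y$. The next lemma is a form of the classical Kantorovich inequality and its equality case [20].

**Lemma 2.** *Let $y\neq0$. Then $f$ is aligned with $y$ if and only if $f=My$ for some $M\succ0$ with $\mathbf{cond}(M)<\kappa$.*

*Proof.* Let such an $M$ have extreme eigenvalues $a\le b$, and put $c=(a+b)/2$. Then
$$
\|My-cy\|\le\frac{b-a}{b+a}\,c\|y\|<sc\|y\|.
$$
Conversely, write $f=c(y+w)$ with $\rho=\|w\|/\|y\|<s$. If $\rho=0$, take $M=cI$. Otherwise $y$ and $w/\rho$ have the same length, so $Ry=w/\rho$ for a matrix $R$ that is the identity or a reflection. The symmetric matrix $M=c(I+\rho R)$ satisfies $My=f$. It is positive definite, and $\mathbf{cond}(M)\le(1+\rho)/(1-\rho)<\kappa$. ∎

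## III. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph on $n$ nodes, and let $\mathcal N_i$ be the neighbor set of node $i$. Each edge has a fixed sign $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$ and a $d\times d$ weight $A_{ij}=A_{ji}\succeq0$. The signed weight $\sigma_{ij}A_{ij}$ is thus positive or negative semi-definite, as in [15]. The network is *unsigned* if all signs are $+1$, as in [16].

For $x=(x_i)_{i\in\mathcal V}\in\mathbb R^{dn}$, put $\nabla_{ij}x=x_i-\sigma_{ij}x_j$. The Laplacian $L$ is the symmetric matrix given by
$$
(Lx)_i=\sum_{j\in\mathcal N_i}A_{ij}\nabla_{ij}x,\qquad 
x^\top Lx=\sum_{\{i,j\}\in\mathcal E}(\nabla_{ij}x)^\top A_{ij}\nabla_{ij}x. \tag{1}
$$
There are $m\ge1$ *leaders*, each with its own input in $\mathbb R^d$. The other nodes are *followers*. The dynamics are
$$
\dot x(t)=-Lx(t)+Bu(t),
$$
where $B$ has one block column $e_i\otimes I_d$ for each leader $i$. The controllable subspace is $\langle L|B\rangle=\sum_{k\ge0}L^k\,\mathbf{img}(B)$.

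**Definition 3.** The *common controllable subspace* of a class $\mathcal W$ of weight assignments is
$$
\mathcal C(\mathcal W)=\bigcap_{(A_{ij})\in\mathcal W}\langle L|B\rangle .
$$
The network is *strongly controllable over $\mathcal W$* if $\mathcal C(\mathcal W)=\mathbb R^{dn}$. We denote by $\mathcal W_\kappa$ the class defined by $A_{ij}\succ0$ and $\mathbf{cond}(A_{ij})<\kappa$ on every edge.

Thus $\mathcal W_\infty$ consists of all positive definite weights. For $d=1$, every $\mathcal W_\kappa$ consists of all positive scalar weights.

Call an eigenvector of $L$ *hidden* if it vanishes at all leaders. The subspace $\langle L|B\rangle^\perp$ is the largest $L$-invariant subspace of $\ker B^\top$. Since $L$ is symmetric,
$$
\langle L|B\rangle^\perp=\operatorname{span}\{\text{hidden eigenvectors of }L\}. \tag{2}
$$

A *flow* $f$ assigns a vector $f_{ij}\in\mathbb R^d$ to each ordered pair of adjacent nodes, subject to $f_{ji}=-\sigma_{ij}f_{ij}$. Its divergence is $(\operatorname{div}f)_i=\sum_{j\in\mathcal N_i}f_{ij}$, and for all $y\in\mathbb R^{dn}$,
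$$
y^\top\operatorname{div}f=\sum_{\{i,j\}\in\mathcal E}f_{ij}^\top\nabla_{ij}y. \tag{3}
$$
In particular, $Lx$ is the divergence of the flow $f_{ij}=A_{ij}\nabla_{ij}x$.

## IV. Lower Bound on the Controllable Subspace

We begin with the graph-theoretic notions. For $F\subseteq\mathcal V$, let $\partial F$ be the set of nodes outside $F$ that have a neighbor in $F$. Let $\mathcal E_F$ be the set of edges with at least one end in $F$.

**Definition 4 ($\kappa$-fort).** A *labeling* of $F$ is a map $\xi:F\to\mathbb S^{d-1}$. Its *bias* at $z\in\partial F$ is
$$
b_z(\xi)=\min\big\{\|v\| : v\in\mathbf{conv}\{\sigma_{zj}\xi_j: j\in\mathcal N_z\cap F\}\big\}\in[0,1].
$$
The set $F$ is a *$\kappa$-fort* if it has a labeling with $b_z(\xi)<s$ for all $z\in\partial F$. The empty set is a $\kappa$-fort.

The name comes from the forts of zero forcing [21], which are the sets $F$ such that every node of $\partial F$ has at least two neighbors in $F$. A node with only one neighbor in $F$ has bias $1$, so every $\kappa$-fort has this property. The next argument is analogous to the composition of autarkies in satisfiability [22].

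**Lemma 5.** *The union of two $\kappa$-forts is a $\kappa$-fort.*

*Proof.* Use the labeling of $F_1$ on $F_1$, and that of $F_2$ on $F_2\setminus F_1$. Let $z\in\partial(F_1\cup F_2)$. If $z$ has a neighbor in $F_1$, then its convex hull contains the one it had for $F_1$. Otherwise, its convex hull equals the one it had for $F_2$. In both cases its bias is below $s$. ∎

Hence there is a largest $\kappa$-fort consisting of followers. We denote it by $F_\kappa$.

**Definition 6 (Fort partition).** Let $F\subseteq\mathcal V$. A *cluster* of $F$ is the intersection of $F$ with a connected component of the graph $(F\cup\partial F,\mathcal E_F)$. The cluster is *balanced* if the nodes of that component can be given signs $\tau_i\in\{\pm1\}$ such that $\tau_i=\sigma_{ij}\tau_j$ on all its edges. The clusters and the singletons outside $F$ partition $\mathcal V$. The *characteristic matrix* $P(F)$ has the block columns
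$$
e_i\otimes I_d\quad(i\notin F),\qquad \sum_{i\in C}\tau_i\,e_i\otimes I_d\quad(C\text{ a balanced cluster}).
$$
The number of balanced clusters is denoted by $\beta(F)$.

In an unsigned network all clusters are balanced, and $P(F)$ is the usual characteristic matrix of a partition.

Let $\Phi_F$ be the linear space of flows that vanish outside $\mathcal E_F$ and whose divergence vanishes outside $F$.

**Lemma 7.** *In any signed graph, connected or not, $(\operatorname{div}\Phi_F)^\perp=\mathbf{img}(P(F))$.*

*Proof.* Let $N=\{y:\nabla_{ij}y=0\text{ on }\mathcal E_F\}$. By (3), the divergences of the flows that vanish outside $\mathcal E_F$ form the space $N^\perp$. Therefore $\operatorname{div}\Phi_F=N^\perp\cap\{x:x=0\text{ outside }F\}$, and
$$
(\operatorname{div}\Phi_F)^\perp=N+\{y:y=0\text{ on }F\}.
$$
A vector lies in $N$ exactly when it vanishes on each unbalanced component of $(F\cup\partial F,\mathcal E_F)$ and has the form $y_i=\tau_iw$ on each balanced one, with $w\in\mathbb R^d$ depending on the component. The claim follows. ∎

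**Theorem 8.** *For all weights in $\mathcal W_\kappa$, we have $\mathbf{img}(P(F_\kappa))\subseteq\langle L|B\rangle$. In particular,*
$$
\dim\langle L|B\rangle\ge d\,\big(n-|F_\kappa|+\beta(F_\kappa)\big).
$$

*Proof.* Let $x$ be a hidden eigenvector with eigenvalue $\lambda$, and put $F=\{j:x_j\ne0\}$. If $\lambda=0$, then (1) gives $\nabla_{ij}x=0$ on all edges. As $\mathcal G$ is connected and $x$ vanishes at a leader, this would give $x=0$. Hence $\lambda>0$.

Label $F$ by $\xi_j=x_j/\|x_j\|$. At a node $z\in\partial F$, the eigenvalue equation reads
$$
\sum_{j\in\mathcal N_z\cap F}\sigma_{zj}A_{zj}x_j=0. \tag{4}
$$
By Lemma 2, $A_{zj}x_j=a_j(\xi_j+w_j)$ with $a_j>0$ and $\|w_j\|<s$. With $p_j=a_j/\sum_ka_k$, equation (4) gives
$$
\Big\|\sum_jp_j\sigma_{zj}\xi_j\Big\|=\Big\|\sum_jp_j\sigma_{zj}w_j\Big\|<s.
$$
So $F$ is a $\kappa$-fort of followers, and $F\subseteq F_\kappa$.

The flow $f_{ij}=\lambda^{-1}A_{ij}\nabla_{ij}x$ vanishes outside $\mathcal E_{F_\kappa}$ and has divergence $x$. Thus $x\in\operatorname{div}\Phi_{F_\kappa}$. Lemma 7 and (2) complete the proof. ∎

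## V. Upper Bound on the Common Controllable Subspace

To locate the support of a hidden eigenvector, Theorem 8 used the eigenvalue equation only outside the support. We now show that the equations on the support impose no further restriction.

Call a flow $f\in\Phi_F$ *realizable* if $f_{ij}$ is aligned with $\nabla_{ij}(\operatorname{div}f)$ on every edge of $\mathcal E_F$. This does not depend on the orientation of the edge, since reversing it multiplies both vectors by $-\sigma_{ij}$. We obtain such a flow from a critical point of an energy, much as equilibrium stresses are obtained in rigidity theory [23].

**Lemma 9.** *Let $F$ be a $\kappa$-fort in a signed graph, connected or not. The realizable flows form a nonempty open subset of $\Phi_F$. In particular, they span $\Phi_F$.*

*Proof.* Openness follows from the openness of alignment. We construct one realizable flow in three steps. If $\partial F=\emptyset$, we start at Step 3 with $f=0$.

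*Step 1: choice of the labeling.* Take a labeling that shows $F$ to be a $\kappa$-fort. For each $z\in\partial F$, choose coefficients $p_{zj}$, $j\in\mathcal N_z\cap F$, that are nonnegative, sum to $1$, and make
$$
\mu_z(\xi)=\sum_{j\in\mathcal N_z\cap F}p_{zj}\sigma_{zj}\xi_j
$$
have norm less than $s$. The inequality is strict, so we may take all $p_{zj}>0$.

Keep these coefficients fixed and let the labeling vary. On the compact set of labelings with $\|\mu_z(\xi)\|\le s$ for all $z$, maximize
$$
\Psi(\xi)=\prod_{z\in\partial F}\big(s^2-\|\mu_z(\xi)\|^2\big).
$$
The maximum is positive. From now on let $\xi$ be a maximizer, and put
$$
\mu_z=\mu_z(\xi),\qquad c_z=\big(s^2-\|\mu_z\|^2\big)^{-1}>0.
$$
All constraints are strict at $\xi$, so $\xi$ is a local maximizer of $\log\Psi$ on $(\mathbb S^{d-1})^F$. The gradient of $\log\Psi$ with respect to $\xi_j$ is therefore normal to the sphere. That is,
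$$
\sum_{z\in\mathcal N_j\setminus F}c_zp_{zj}\sigma_{zj}\mu_z\in\mathbb R\,\xi_j\qquad(j\in F). \tag{5}
$$
For $d=1$, relation (5) holds trivially.

*Step 2: edges between $F$ and $\partial F$.* For adjacent nodes $j\in F$ and $z\in\partial F$, define
$$
f_{jz}=c_zp_{zj}(\xi_j-\sigma_{zj}\mu_z),\qquad f_{zj}=-\sigma_{zj}f_{jz}=c_zp_{zj}(\mu_z-\sigma_{zj}\xi_j).
$$
Set $f=0$ on all other edges, and let $x=\operatorname{div}f$. For $z\in\partial F$ we get $x_z=c_z(\mu_z-\mu_z)=0$. Hence $f\in\Phi_F$.

For $j\in F$, relation (5) shows that $x_j=t_j\xi_j$, where
$$
t_j=\sum_{z\in\mathcal N_j\setminus F}c_zp_{zj}\big(1-\sigma_{zj}\xi_j^\top\mu_z\big).
$$
Since $\|\mu_z\|<s\le1$, we have $t_j>0$ whenever $j$ has a neighbor $z\notin F$. On such an edge, $\nabla_{jz}x=t_j\xi_j$. With $c=c_zp_{zj}/t_j$,
$$
\|f_{jz}-c\nabla_{jz}x\|=c_zp_{zj}\|\mu_z\|<sc\|\nabla_{jz}x\|.
$$
Alignment therefore holds on every edge between $F$ and $\partial F$.

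*Step 3: edges inside $F$.* We treat these edges one at a time, always writing $x$ for the current divergence. Let $\{i,j\}\subseteq F$ be an untreated edge, so that $f_{ij}=0$. Put $v=\nabla_{ij}x$ if this vector is nonzero, and let $v$ be any unit vector otherwise. Set
$$
f_{ij}=\varepsilon v,\qquad f_{ji}=-\sigma_{ij}\varepsilon v,\qquad\varepsilon>0.
$$
The divergence changes only at $i$ and $j$, so the flow stays in $\Phi_F$. The vector $\nabla_{ij}x$ increases by $2\varepsilon v$ and becomes a positive multiple of $v$. Hence alignment holds on $\{i,j\}$. For small $\varepsilon$, it persists on the edges treated earlier, including those of Step 2. After the last edge, the flow is realizable. ∎

Define
$$
\eta=\min_{F}\ \min_{\xi:F\to\mathbb S^{d-1}}\ \max_{z\in\partial F}b_z(\xi),\qquad \kappa^*=\frac{1+\eta}{1-\eta}\in[1,\infty], \tag{6}
$$
where $F$ ranges over the nonempty sets of followers. For each such set $\partial F\neq\emptyset$, and the inner minimum exists by compactness. If there are no followers, put $\eta=1$. The *threshold* $\kappa^*$ depends only on the signed graph, the leaders and $d$.

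**Theorem 10.** *For every $d\ge1$ and $\kappa\in(1,\infty]$,*
$$
\mathcal C(\mathcal W_\kappa)=\mathbf{img}(P(F_\kappa)),\qquad \dim\mathcal C(\mathcal W_\kappa)=d\,\big(n-|F_\kappa|+\beta(F_\kappa)\big).
$$
*Moreover, the following are equivalent:*

1. *the network is strongly controllable over $\mathcal W_\kappa$;*
2. *no nonempty set of followers is a $\kappa$-fort;*
3. *$\kappa\le\kappa^*$.*

*Proof.* Write $F=F_\kappa$. Let $f\in\Phi_F$ be realizable and put $x=\operatorname{div}f$. By Lemma 2, each edge of $\mathcal E_F$ has an admissible weight with $A_{ij}\nabla_{ij}x=f_{ij}$. On every other edge, both $\nabla_{ij}x$ and $f_{ij}$ vanish, and we take $A_{ij}=I_d$. For these weights,
$$
Lx=\operatorname{div}f=x.
$$
Since $x$ vanishes at the leaders, (2) shows that $x$ is orthogonal to $\mathcal C(\mathcal W_\kappa)$. By Lemma 9, these vectors $x$ span $\operatorname{div}\Phi_F$. Lemma 7 now gives $\mathcal C(\mathcal W_\kappa)\subseteq\mathbf{img}(P(F))$, and Theorem 8 gives the reverse inclusion.

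If $F=\emptyset$, this subspace is $\mathbb R^{dn}$. If $F\neq\emptyset$, then $\mathcal E_F\neq\emptyset$, and alignment on one of its edges shows that $x\ne0$. Thus 1) and 2) are equivalent. Finally, 2) says that $\eta\ge s$, which is 3). ∎

**Corollary 11 (Scalar weights).** *For $d=1$, the network is uncontrollable for some positive weights $A_{ij}$ if and only if some nonempty set $F$ of followers has a labeling $\xi:F\to\{\pm1\}$ such that, for every $z\in\partial F$, both signs occur among the numbers $\sigma_{zj}\xi_j$, $j\in\mathcal N_z\cap F$.*

*Proof.* The bias is $0$ if both signs occur, and $1$ otherwise. ∎

This sign condition is the one used to test whether a sign pattern forces linear independence [24]. Corollary 11 shows that it remains decisive when the matrix must be a symmetric Laplacian.

Recall the zero forcing process [5]. The leaders are colored black and the followers white. A black node with exactly one white neighbor may turn that neighbor black. The leaders form a *zero forcing set* if all nodes can be made black.

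**Corollary 12 (All definite weights).** *For $d\ge2$, the network is controllable for all positive definite weights $A_{ij}$, that is, $\kappa^*=\infty$, if and only if the leaders form a zero forcing set.*

*Proof.* For $d\ge2$, the labels can be chosen pairwise nonparallel. Hence $F$ is an $\infty$-fort exactly when every node of $\partial F$ has at least two neighbors in $F$. The white set at which zero forcing stops has this property. Conversely, no node in a set of followers with this property can be the first of the set to turn black. Apply Theorem 10. ∎

**Remark 13.** If $\kappa\le\kappa^*$, then $(M-L,B)$ is controllable for all weights in $\mathcal W_\kappa$ and every real block diagonal $M$ with $d\times d$ blocks. The agents may thus have arbitrary, different linear dynamics. Indeed, a complex left eigenvector $x$ that vanishes at the leaders still satisfies (4). After multiplication by a suitable complex number, its real part has the same support and also satisfies (4). As in Theorem 8, that support would be a nonempty $\kappa$-fort of followers.

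## VI. On Semi-definite Weight Matrices

In this section $d\ge2$, and each edge has a prescribed rank $r_{ij}\in\{1,\dots,d\}$. Let $\mathcal W(r)$ be the class of all weights $A_{ij}\succeq0$ with these ranks. No bound on conditioning is imposed. An edge is *definite* if $r_{ij}=d$, and *singular* otherwise. Following [16], a *positive definite path* is a path of definite edges.

Run zero forcing, allowing a black node to turn its only white neighbor black only if the edge between them is definite. Let $F$ be the white set when no further move is possible. Let $\mathcal G'$ be obtained from $\mathcal G$ by deleting each edge that joins a black node to its only white neighbor. All deleted edges are singular.

Form the clusters of $F$ and the matrix $P(F)$ in $\mathcal G'$. Call a cluster *anchored* if each of its nodes is joined to a leader by a positive definite path. Let $P^\circ$ be obtained from $P(F)$ by removing the block columns of the clusters that are not anchored.

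**Theorem 14.** *For $d\ge2$, we have $\mathcal C(\mathcal W(r))=\mathbf{img}(P^\circ)$. The network is strongly controllable over $\mathcal W(r)$ if and only if zero forcing along definite edges turns every node black.*

*Proof.* In this proof $\mathcal E_F$ and $\Phi_F$ refer to $\mathcal G'$, and $\kappa=\infty$.

*(Lower bound.)* Let $x$ be a hidden eigenvector with eigenvalue $\lambda$. If $x$ vanishes at $z$ and at all neighbors of $z$ other than $j$, then the equation at $z$ gives $A_{zj}x_j=0$. By induction along the forcing process, $x$ vanishes at all black nodes. The same observation shows that the flow $A_{ij}\nabla_{ij}x$ vanishes on the deleted edges.

If $\lambda>0$, it follows that $x\in\operatorname{div}\Phi_F$. By Lemma 7, $x$ is orthogonal to $\mathbf{img}(P(F))$. If $\lambda=0$, then (1) gives $\nabla_{ij}x=0$ on all definite edges, so $x$ vanishes on the anchored clusters as well as at the black nodes. In both cases $x$ is orthogonal to $\mathbf{img}(P^\circ)$. By (2), $\mathbf{img}(P^\circ)\subseteq\mathcal C(\mathcal W(r))$.

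*(Upper bound.)* In $\mathcal G'$, each node of $\partial F$ has at least two neighbors in $F$. Pairwise nonparallel labels show that $F$ is an $\infty$-fort of $\mathcal G'$. Let $f\in\Phi_F$ be realizable and put $x=\operatorname{div}f$. On an edge of $\mathcal E_F$, write $y=\nabla_{ij}x$ and take
$$
A_{ij}=\frac{f_{ij}f_{ij}^\top}{f_{ij}^\top y}+Q,
$$
where $Q$ is the orthogonal projector onto an $(r_{ij}-1)$-dimensional subspace of $y^\perp$. Since $f_{ij}^\top y>0$, this matrix is positive semi-definite, has rank $r_{ij}$, and maps $y$ to $f_{ij}$. On a deleted edge, take a weight of rank $r_{ij}<d$ that annihilates $\nabla_{ij}x$. On the remaining edges $\nabla_{ij}x=0$, and any admissible weight will do. Then $Lx=x$. Lemmas 7 and 9 give
$$
\mathcal C(\mathcal W(r))\subseteq\mathbf{img}(P(F)).
$$

Now let $C$ be a balanced cluster that is not anchored. Some node of $C$ lies in a leaderless component $K$ of the graph of definite edges. Every black node is joined to a leader by a positive definite path, so $K\subseteq F$. As $K$ is connected, $K\subseteq C$.

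For $v\in\mathbb R^d$, put $x_i=\tau_iv$ on $K$ and $x_i=0$ elsewhere. The edges leaving $K$ are singular, so their weights can be chosen to annihilate $v$. On all other edges $\nabla_{ij}x=0$. Hence $Lx=0$, and $x$ is orthogonal to $\mathcal C(\mathcal W(r))$. A vector of $\mathcal C(\mathcal W(r))$ has the form $\tau_iw$ on $C$, and its inner product with $x$ is $|K|\,v^\top w$. Since $v$ is arbitrary, $w=0$. This proves $\mathcal C(\mathcal W(r))\subseteq\mathbf{img}(P^\circ)$.

*(Criterion.)* If $F=\emptyset$, then $\mathbf{img}(P^\circ)=\mathbb R^{dn}$. If $\mathcal E_F\ne\emptyset$, a realizable flow gives a hidden eigenvector. In the remaining case $F\neq\emptyset$ and all edges meeting $F$ were deleted. These edges are singular, so no cluster is anchored and $\mathbf{img}(P^\circ)\neq\mathbb R^{dn}$. ∎

The answer depends only on which edges are singular, and not on their ranks. For a path controlled from one end, the criterion says that the path is positive definite, in agreement with [16].

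## VII. On the Value of the Threshold

We return to definite weights. Formula (6) ranges over all sets of followers, but $F_\kappa$ can be found by a local process in which several black nodes act together. Call a black node *active* if it has a white neighbor.

**Definition 15 ($\kappa$-forcing).** Let $Z$ be a nonempty set of active nodes, and let $Y$ be the set of their white neighbors. Then $Z$ *$\kappa$-forces* $Y$ if, for every labeling $\xi$ of a nonempty set $Y'\subseteq Y$, some $z\in Z\cap\partial Y'$ has $b_z(\xi)\ge s$. In that case all of $Y$ may be turned black.

An ordinary zero forcing move is a $\kappa$-force with $|Z|=|Y|=1$. The counting argument in part 2) below is the one used by Seymour [25] for hypergraphs that are not 2-colorable.

**Theorem 16.** *Start with the leaders black and apply $\kappa$-forces in any order.*

1. *When no further $\kappa$-force is possible, the white set is $F_\kappa$.*
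2. *Every $\kappa$-force satisfies $|Y|\le|Z|$, and at most $m$ nodes are active at any time.*
3. *For rational or infinite $\kappa$, the set $F_\kappa$ can be computed in time $g(m)$ times a fixed polynomial in the input size, where $g$ depends only on $m$.*

*Proof.* 1) Suppose that $F_\kappa$ is white, that $Z$ $\kappa$-forces $Y$, and that $Y'=Y\cap F_\kappa$ is nonempty. Each $z\in Z$ has the same neighbors in $Y'$ as in $F_\kappa$. Restricting the labeling of the $\kappa$-fort $F_\kappa$ to $Y'$ then contradicts Definition 15. So $F_\kappa$ stays white.

Let $W$ be the final white set. We label it in stages. At each stage, let $Z$ be the set of active nodes that have no labeled neighbor yet. If $Z\neq\emptyset$, then $Z$ does not $\kappa$-force its white neighbors. Hence a nonempty set $Y'$ of these neighbors has a labeling with bias below $s$ on $Z\cap\partial Y'$. Adopt these labels, which makes $Z$ smaller. When $Z$ is empty, label the rest of $W$ arbitrarily. Adding labels only enlarges the convex hulls, so every active node ends with bias below $s$. Thus $W$ is a $\kappa$-fort, and $W=F_\kappa$.

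2) If $|Y|>|Z|$, then the equations
$$
\sum_{j\in\mathcal N_z\cap Y}\sigma_{zj}a_j=0\qquad(z\in Z)
$$
have a nonzero real solution. Fix a unit vector $v$, and label the support $Y'$ of $a$ by $\operatorname{sign}(a_j)v$. Every $z\in Z\cap\partial Y'$ then has bias $0$, so $Z$ does not $\kappa$-force $Y$. A $\kappa$-force makes all of $Z$ inactive and creates at most $|Y|$ active nodes. The number of active nodes therefore never increases.

3) There are at most $n$ forces. To find one, it suffices by 2) to test at most $2^m$ sets $Z$, and only those with $|Y|\le m$. At most $m$ labels are involved, so $d$ may be replaced by $\min(d,m)$. The negation of Definition 15 is then an existential sentence about the labels and the convex coefficients. Its number of variables, number of polynomials and degrees are bounded in terms of $m$. Such a sentence over the reals can be decided in time depending only on these bounds, times a fixed polynomial in the bit length of the coefficients [26]. ∎

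We next determine how large a finite threshold can be. For a graph $\Gamma$ with at least one edge, let $\varphi_d(\Gamma)$ be the largest angle $\varphi$ such that the nodes of $\Gamma$ can be placed on $\mathbb S^{d-1}$ with adjacent nodes at angle at least $\varphi$. For the complete graph $K_q$, this is the optimal angle of a spherical code with $q$ points.

The *subdivision network* of $\Gamma$ is the unsigned network obtained by inserting a leader in the middle of each edge. Its followers are the nodes of $\Gamma$.

**Lemma 17.** *For $d\ge2$ and connected $\Gamma$ with at least one edge, the subdivision network has $\kappa^*=\cot^2\big(\varphi_d(\Gamma)/4\big)$.*

*Proof.* If $F$ is a nonempty proper subset of the followers, some edge of $\Gamma$ leaves $F$, and the leader on that edge has bias $1$. If $F$ contains all followers, the leader between $a$ and $b$ has bias $\|\xi_a+\xi_b\|/2=\cos(\theta_{ab}/2)$, where $\theta_{ab}$ is the angle between the two labels. Hence $\eta=\cos(\varphi_d(\Gamma)/2)$, and (6) gives the claim. ∎

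By the definitions of the circular chromatic number $\chi_c$ [27] and the vector chromatic number $\chi_v$ [28], we have $\varphi_2(\Gamma)=2\pi/\chi_c(\Gamma)$, and $\cos\varphi_d(\Gamma)=-1/(\chi_v(\Gamma)-1)$ when $d$ is at least the number of nodes of $\Gamma$. Both invariants can thus be read off from controllability thresholds.

**Theorem 18.** *Let the network be unsigned, let $d\ge2$, and suppose that the leaders do not form a zero forcing set. Then*
$$
\kappa^*\le\cot^2\big(\varphi_d(K_q)/4\big)
$$
*for each of the following values of $q$:*

1. *the largest integer with $q(q-1)/2\le m$;*
2. *$q=\Delta+1$, if $\mathcal G$ has maximum degree at most $\Delta$, where $\Delta\ge2$;*
3. *$q=4$, if $\mathcal G$ is planar.*

*For every $d\ge2$, the bound is attained for every $m$ in 1), for every $\Delta$ in 2), and in 3).*

*Proof.* Run ordinary zero forcing until it stops, and let $F\ne\emptyset$ be the white set. By Theorem 16, $|\partial F|\le m$. Each $z\in\partial F$ has at least two neighbors in $F$. Choose two of them and join them by an edge, discarding repetitions. This defines a graph $\Gamma$ on $F$, a subdivision of which is a subgraph of $\mathcal G$.

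The graph $\Gamma$ is $q$-colorable. In case 1), it has at most $m$ edges, and an optimal coloring has an edge between any two color classes. In case 2), its maximum degree is at most $\Delta$. In case 3), it is planar, and every planar graph is 4-colorable [29].

Label the color classes by $q$ unit vectors with pairwise angles at least $\varphi_d(K_q)$. The convex hull at $z$ contains the midpoint of the labels of its two chosen neighbors. Hence $\eta\le\cos(\varphi_d(K_q)/2)$, which gives the bound.

By Lemma 17, the subdivision network of $K_q$ attains the bound, and its leaders do not form a zero forcing set. It has $q(q-1)/2$ leaders, has maximum degree $q-1$ for $q\ge3$, and is planar for $q=4$. In case 1), any further leaders can be attached to an existing leader without changing $\eta$. ∎

**Corollary 19.** *For an unsigned network with $d\ge2$, strong controllability over $\mathcal W_\kappa$ is equivalent to zero forcing in each of the following cases:*

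1. *$m\le2$ and $\kappa>1$;*
2. *$m\le5$ and $\kappa>3$;*
3. *$\mathcal G$ is planar, $d\ge3$ and $\kappa>2+\sqrt3$;*
4. *$\kappa>3+2\sqrt2$, and either $\mathcal G$ is planar, or $m<d(2d+1)$, or the maximum degree is less than $2d$.*

*None of the constants $3$, $2+\sqrt3$ and $3+2\sqrt2$ can be lowered.*

*Proof.* For $q\le d+1$, the regular simplex and the inequality $\|\xi_1+\dots+\xi_q\|^2\ge0$ give $\cos\varphi_d(K_q)=-1/(q-1)$. For $q=2,3,4$, the bound of Theorem 18 is then $1$, $3$ and $2+\sqrt3$. For $q\le2d$, the coordinate vectors and their negatives give $\varphi_d(K_q)\ge\pi/2$, and $\cot^2(\pi/8)=3+2\sqrt2$. Each hypothesis in 4) allows a choice $q\le2d$, and $\varphi_2(K_4)=\pi/2$. Apply Theorems 10 and 18 and Corollary 12. ∎

The use of the four color theorem is unavoidable. For $d=2$, the planar case of Theorem 18 and Lemma 17 place the nodes of any connected planar graph on a circle, with adjacent nodes at least a right angle apart. The four half-open quadrants then give a 4-coloring.

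Zero forcing decides strong controllability in polynomial time when $d\ge2$ and $\kappa=\infty$. For finite $\kappa$ and unbounded $m$, the situation is different.

**Theorem 20.** *Fix $d\ge1$ and $\kappa\in(1,\infty)$. It is NP-hard to distinguish unsigned networks with $\kappa^*=1$ from those with $\kappa^*\ge\kappa$. In particular, deciding strong controllability over $\mathcal W_\kappa$ is coNP-hard.*

*Proof.* Partition $\mathbb S^{d-1}$ into a finite number $c\ge2$ of sets of diameter at most $1-s$. Dinur, Regev and Smyth [30] proved that, for each fixed $c\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $c$-colorable. Here a coloring must leave no hyperedge monochromatic.

Given a hypergraph on $v_1,\dots,v_N$, take a path of followers
$$
v_1,v_1',v_2,v_2',\dots,v_N,v_N'.
$$
For each $i$, add a leader adjacent to $v_i$ and $v_i'$. For each hyperedge, add a leader adjacent to its three nodes.

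If the hypergraph is 2-colorable, label the nodes $v_i$ by two opposite unit vectors according to their colors. Give $v_i'$ the label opposite to that of $v_i$. All biases are $0$, so $\kappa^*=1$.

Suppose that the hypergraph is not $c$-colorable, and let $F$ be a nonempty labeled set of followers. There are three cases.

- If $F$ contains exactly one of $v_i,v_i'$ for some $i$, the leader of this pair has bias $1$.
- If $F$ is a union of some but not all pairs, a path node outside $F$ has exactly one neighbor in $F$. It has bias $1$.
- If $F$ contains all followers, the three labels of some hyperedge lie in one part of the sphere. Their convex hull lies within distance $1-s$ of a unit vector, so the leader of this hyperedge has bias at least $s$.

Thus $\eta\ge s$ and $\kappa^*\ge\kappa$. ∎

## VIII. Examples

The first example exhibits an uncontrollable mode that no scalar weights can produce.

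**Example 21.** Consider the unsigned 6-cycle in which leaders and followers alternate. This is the subdivision network of $K_3$. Among three labels $\pm1$, two are equal, so by Corollary 11 the network is controllable for all positive scalar weights. For $d\ge2$, Lemma 17 gives $\kappa^*=3$.

To see the failure explicitly, let $\xi_1,\xi_2,\xi_3$ be unit vectors with sum zero. For the leader between followers $a$ and $b$, give its edge to $a$ the weight $I_d+2\xi_b\xi_b^\top$, and its edge to $b$ the weight $I_d+2\xi_a\xi_a^\top$. Each weight has condition number $3$, and
$$
(I_d+2\xi_b\xi_b^\top)\xi_a=\xi_a-\xi_b.
$$
The vector $x$ that equals $\xi_a$ at follower $a$ and vanishes at the leaders therefore satisfies $Lx=3x$. By Theorem 10, the common controllable subspace has dimension $6d$ for $\kappa\le3$. For $\kappa>3$ it has dimension $4d$, and consists of the states in which the three followers agree.

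The next example shows that crossing a threshold can raise the required number of leaders from a constant to a fixed fraction of the network.

**Example 22.** Let $d\ge2$. Take $\ell\ge2$ layers $\{(1,t),(2,t),(3,t)\}$, $t=1,\dots,\ell$, and join $(a,t)$ to $(b,t+1)$ by a positive edge whenever $a\neq b$. There are $n=3\ell$ nodes, and two consecutive layers induce the cycle of Example 21.

Let $\kappa\le3$, and make the first layer the leaders. Each layer then $\kappa$-forces the next. By Theorems 10 and 16, three leaders give strong controllability over $\mathcal W_\kappa$.

For $\kappa>3$, the labels $\xi_1,\xi_2,\xi_3$ make each single layer a $\kappa$-fort, since all biases equal $1/2<s$. Every layer must then contain a leader. Hence at least $n/3$ leaders are needed, wherever they are placed.

**Example 23.** In [16], a 5-node path with $d=2$ is controlled from node 1, and the edge $\{2,3\}$ is given rank one while the others are definite. Forcing along definite edges stops at $F=\{3,4,5\}$, which is a single cluster and is not anchored. By Theorem 14, the states reachable under all weights of these ranks are exactly those supported on nodes 1 and 2. This subspace has dimension 4. Every individual controllable subspace is larger, because it is $L$-invariant and $A_{23}\neq0$.

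## IX. Conclusion

For connected undirected signed consensus networks with a separate full input at each leader, we have determined the states that are reachable under all definite weights with condition number below a given bound. For $d\ge2$, we have done the same for semi-definite weights of prescribed ranks. In both settings this gives a necessary and sufficient graph condition for controllability under all weights. The condition number connects the sign condition for scalar networks to zero forcing, and the threshold between them is a spherical coloring invariant.

Two questions remain open. When a network is not strongly controllable, the common controllable subspace bounds the smallest value of $\dim\langle L|B\rangle$ from below, but Example 23 shows that the bound can be strict. Also, Lemma 9 uses the same bound on the condition number for every edge, and we do not have an exact criterion for bounds that vary from edge to edge.
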